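# Three Heads Suffice: Sharp Limits on Token Separation in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Mudarisov, Burtsev, Petrova and State argue that an attention head can geometrically distinguish only about 80% of its top-$N$ tokens. They leave non-spherical embeddings and interacting heads open. We determine what the best attention weights can guarantee for arbitrary embeddings.

Three softmax heads always suffice to distinguish every selected token. The optimal guarantee for one head is exactly $1/3$. For almost all embeddings these numbers improve to two heads and $1/2$.

We also find the logit range that separation requires in the worst case, up to an additive constant. It is $\frac13\log N$ for a single token, $\frac12\log\min\{N,d\}$ for a constant fraction of the tokens in dimension $d$, and $\log N$ for all of them. At the first threshold the guarantee jumps from zero to order $N^{2/3}$. None of the thresholds depends on the context length.

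## 1 Introduction

An attention head ranks the $L$ tokens of its context and adds up their weighted embeddings. Mudarisov et al. [1] proposed a geometric test of this selection. One forms the context vector of the $N$ heaviest tokens and counts how many of them lie closer to it than every non-selected token.

They bound this count for uniformly spherical embeddings and observe a plateau near 80% in GPT-2, which they interpret as a capacity limit of length-independent normalisation. Treating heads as independent, they estimate that $H$ heads cover a fraction $1-(1-p)^H$ when each covers a fraction $p$. Later work gives deterministic bounds under coherence assumptions [2] and compares the count with language-modelling loss [3].

These results concern weights that are already given. They do not say which losses a different normaliser could avoid.

**Our approach: the best weights on the worst context.** We fix the tokens to be selected, allow any embeddings, and optimise over the weights. This gives four results, each with a matching example.

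1. **Head bound.** Three softmax heads distinguish all selected tokens in every context, and two do so in almost every context. Both numbers are optimal, as are the resulting single-head fractions $1/3$ and $1/2$ (Theorem 1 and Corollary 1).
2. **Range bound.** Suppose the weights differ by at most a factor $\kappa$. A head can guarantee no token when $\kappa\ll N^{1/3}$, and $\Theta(\min\{N,\kappa^2\})$ tokens when $\kappa\gg N^{1/3}$ (Theorem 2).
3. **Dimension bound.** A constant fraction requires $\kappa\asymp\sqrt{\min\{N,d\}}$. When $N\gg d$, two heads with a fixed, length-independent normaliser distinguish nearly all selected tokens (Theorem 3).
4. **Coverage bound.** Distinguishing every token requires $\kappa\asymp N$, however many heads are used (Theorem 4).

## 2 Theoretical Analysis

A *context* consists of non-zero embeddings $x_1,\dots,x_L\in\mathbb R^d$ and a set $I=\{1,\dots,N\}$ with $N<L$. A *head selecting $I$* is a vector of weights $\alpha_j\ge0$ that are positive on $I$ and satisfy $\min_{i\in I}\alpha_i\ge\max_{j\notin I}\alpha_j$. Its context vector is
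$$s=\sum_{i\in I}\alpha_ix_i .$$
A token $i\in I$ is *distinguishable* if
$$\|s-\alpha_ix_i\|<\min_{j\notin I}\|s-\alpha_jx_j\|. \tag{1}$$
We write $N_s$ for the number of such tokens. This is the definition of [1] with the best admissible radius, and $N_s/N$ is the Euclidean geometric recall of [3].

Several heads, each selecting $I$, *cover* a token if it is distinguishable in at least one of them. Condition (1) is invariant under rescaling the weights, so we omit the normalising denominator. Throughout, $c$ and $C$ denote positive absolute constants.

Define the *score* of any token by
$$\sigma_i=\|s\|^2-\|s-\alpha_ix_i\|^2=2\alpha_i\langle s,x_i\rangle-\alpha_i^2\|x_i\|^2 .$$
Then (1) says that $\sigma_i>\sigma_j$ for all $j\notin I$. The first lemma handles the non-selected tokens. Proofs are in Appendix A, except for the examples, which are verified in Section 3.

**Lemma 1.**

(a) If $i\in I$ has $\sigma_i>0$, and $\alpha_j\|x_j\|<\sigma_i/(2\|s\|)$ for all $j\notin I$, then $i$ is distinguishable.

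(b) For unit embeddings, either every distinguishable token has $\sigma_i>0$, or every distinguishable token has $\langle s,x_i\rangle>\max_{j\notin I}\langle s,x_j\rangle$.

### 2.1 Number of heads

Consider softmax heads whose keys are the embeddings themselves, with one bias marking the non-selected tokens:
$$\alpha_j\propto\exp\bigl(\langle q,x_j\rangle-b\,\mathbf 1[j\notin I]\bigr). \tag{2}$$
Such a head has $d+1$ parameters, while $N$ may be arbitrarily large.

**Theorem 1.**

1. **Every context.** There are three heads of the form (2) that select $I$ and cover all of $I$. In particular, one of them has $N_s\ge N/3$.
2. **Optimality.** For every $N$ divisible by 3, there is a context of $2N$ unit vectors, at mutual distance at least 1, on which every head selecting $I$ has $N_s\le N/3$.
3. **Almost every context.** Let $d\ge2$. For almost every $(x_1,\dots,x_N)\in(\mathbb S^{d-1})^N$, and any non-selected embeddings, two heads of the form (2) cover $I$.

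The proof fixes the sum of the context vectors of $H$ heads and pushes them as far apart as possible. At the optimum, no token can profitably be moved to another head. This exchange argument comes from Bang's solution of the plank problem [4].

For tokens of positive weight it gives $\langle s,x_i\rangle\ge(1-1/H)\alpha_i\|x_i\|^2$. A positive score needs a coefficient above $1/2$, so $H=2$ is the borderline case. The remaining work is to reach the tokens that receive no weight at the optimum, and to realise the solution by queries.

**Corollary 1.** Let the embeddings be independent and uniform on $\mathbb S^{d-1}$, with $d\ge2$, $L\ge2N$ and $N/d\to\infty$. Then the maximum of $N_s/N$ over all heads selecting $I$ tends to $1/2$ in probability. Two heads of the form (2) cover $I$ almost surely.

This is the spherical model of [1]. The independence estimate would allow two heads to cover 75% here, whereas coordinated heads cover everything.

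### 2.2 Logit range

Theorem 1 may give some selected tokens very small weights. We now restrict this freedom. **From here on, all embeddings are unit vectors.**

The *contrast* of a head is $\max_j\alpha_j/\min_j\alpha_j$, taken over all $L$ tokens. For softmax, its logarithm is the range of the logits divided by the temperature. Lemma 1 of [1] says that a length-independent normaliser with bounded logits has bounded contrast.

In Theorems 2–4 we allow arbitrary logits. Let $g(N,\kappa)$ be the largest number such that every context, of any length and dimension, admits a head selecting $I$ with contrast at most $\kappa$ and $N_s\ge g(N,\kappa)$.

**Theorem 2.**

1. If $1\le\kappa\le(N/4)^{1/3}$, then $g(N,\kappa)=0$.
2. If $\kappa\ge CN^{1/3}$, then
$$c\min\{N,\kappa^2\}\le g(N,\kappa)\le\min\{N,\kappa^2+2\}.$$

The two exponents have a simple interpretation. Suppose the smallest weight is 1. A token raised to weight $\kappa$ contributes $\kappa^2$ to its own score, while a non-selected token can score about $2\|s\|$. For weakly correlated tokens, the head must therefore keep $\|s\|\lesssim\kappa^2$.

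Raising $k$ orthogonal tokens makes $\|s\|\ge\kappa\sqrt k$, which limits $k$ to order $\kappa^2$. A shared component of size $1/(2\kappa)$ is too weak to help any single token, yet it adds order $N/\kappa$ to $\|s\|$. This forces $\kappa^3\gtrsim N$. The theorem shows that no configuration is worse, up to constants.

### 2.3 Dependence on dimension

The examples behind Theorem 2 have $d\approx N$. In lower dimension, less contrast is needed.

**Theorem 3.** Let $d\ge2$ and $D=\min\{N,d\}$.

1. Let $0<\varepsilon<1$ and $N\ge128d/\varepsilon^3$. In every context, two heads of contrast at most $224\sqrt d/\varepsilon^2$ cover at least $(1-\varepsilon)N$ tokens. They can be taken of the form
$$\alpha_j\propto F\bigl(\langle q,x_j\rangle-5\cdot\mathbf 1[j\notin I]\bigr),\qquad\|q\|\le2,$$
where $F$ is positive, continuous and non-decreasing, and depends only on $d$ and $\varepsilon$.
2. For every $N$, every context admits a head of contrast at most $C\sqrt D$ with $N_s\ge cN$.
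3. For every $\kappa\ge1$, there is a context in $\mathbb R^d$ on which every head of contrast at most $\kappa$ has $N_s\le5\kappa^2N/D$.

The heads in part 1 have bounded logits and a length-independent normaliser. For fixed $d$ and $\varepsilon$, all their normalised weights are therefore of order $1/L$. They still separate tokens, even when $N$ is proportional to $L$. Vanishing weights alone do not imply a loss of geometric separation.

### 2.4 Complete coverage

Covering the last few tokens costs more, even in the plane.

**Theorem 4.** Let $N\ge3$.

1. In every context, $I$ is covered by at most $C\log N$ heads of contrast at most $CN$.
2. There is a context in $\mathbb R^2$ with a token that no head of contrast less than $N-1$ distinguishes.
3. In every context, $I$ is covered by three heads of contrast at most $39N^{3/2}$.

## 3 Extremal Examples

This section proves the impossibility statements above. They apply to every rule for producing weights. Adding further non-selected tokens only makes (1) harder, so each example extends to all larger $L$. The vectors $e_0,e_1,\dots$ are orthonormal, and $h_i=\langle s,x_i\rangle$.

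### 3.1 Hexagons: Theorem 1(2)

Place a regular hexagon on the unit circle in each of $N/3$ mutually orthogonal planes, and select alternate vertices. In one plane, the selected vectors $x_1,x_2,x_3$ sum to zero, and their negatives are not selected.

We have $\sigma_1=\alpha_1(\alpha_1-\alpha_2-\alpha_3)$, and symmetrically for the other two. Hence at most one of the three scores is positive.

Suppose instead that the second alternative of Lemma 1(b) holds and that tokens 1 and 2 are both distinguishable. Then $h_1>-h_1$ and $h_2>-h_3=h_1+h_2$, a contradiction. In either case each plane contributes at most one token.

### 3.2 A weak common direction: Theorem 2(1)

Let $\eta=1/(2\kappa)$ and $x_i=\eta e_0+\sqrt{1-\eta^2}\,e_i$ for $i\in I$. Add the non-selected token $e_0$, scale its weight to 1, and call its score $\sigma_0$.

The selected weights lie in $[1,\kappa]$, so their sum satisfies $A\ge N\ge4\kappa^3$. For every $i\in I$,
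$$\sigma_i\le2\kappa\eta^2A+\kappa^2=\frac A{2\kappa}+\kappa^2\le\frac A\kappa-1=\sigma_0 .$$
No token is distinguishable.

### 3.3 A dominant cluster: Theorem 3(3) and the upper bound in Theorem 2(2)

Let $n=\lceil N/(d-1)\rceil$ and $k=\lceil n\kappa^2\rceil+1$. We construct a context with $N_s\le k$, and may assume $k<N$.

Place $k$ selected tokens at $e_0$. Spread the others over $e_1,\dots,e_{d-1}$, with at most $n$ at each vector. Add a non-selected token at $e_0$ and scale its weight to 1.

Its score is at least $2k-1>2n\kappa^2$. Each selected token outside the cluster has score at most $2n\kappa^2$. Thus
$$N_s\le k\le n\kappa^2+2 .$$
Taking $d=N+1$ gives the bound in Theorem 2(2). In general $n\le3N/D$, which gives Theorem 3(3).

### 3.4 An opposed token: Theorem 4(2)

Select $N-1$ tokens at $e_0$ and one at $-e_0$, and add the non-selected token $e_1$. If the contrast is less than $N-1$, then
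$$\langle s,-e_0\rangle<0=\langle s,e_1\rangle .$$
Both alternatives of Lemma 1(b) exclude the token at $-e_0$.

The last two examples repeat embeddings only for convenience. For a fixed contrast bound, their inequalities are strict on a compact set of weights. They therefore survive a small perturbation that makes all embeddings distinct.

## 4 Discussion

Three lines of work are close to ours.

1. *Geometric separation.* The metric is due to [1]. The closest subsequent theorem we know is in [2]. It bounds recall below by $1-K/N$, where $K$ counts the pairs that could be inverted under norm and coherence assumptions. That bound applies to the given weights of a trained head and is vacuous once $K\ge N$. We optimise the weights, need no coherence assumption, and obtain matching upper bounds.
2. *Length-aware normalisation.* Bounded logits disperse attention mass [5], and logarithmic scaling in $L$ counteracts this [6, 7]. Those results concern the weights or the full output. For separation of the top-$N$ set, the relevant scales are $N$ and $d$.
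3. *Embedding-based retrieval.* The bounds in [8, 9] ask when embeddings can be designed so that prescribed sets are retrieved by freely chosen queries. Here the embeddings are given, and the separating vector must be a positive combination of the selected tokens.

Several proof ingredients are classical. The exchange step is Bang's [4], and its form with several classes parallels Lovász's graph decomposition argument [10]. We also use the mean parametrisation of exponential families [11], symmetric matrix scaling [12] and the fourth moment method [13]. The forms we need are proved below.

Our positive results assert that suitable weights exist, and these weights depend on the selected embeddings. We do not claim that training finds them, and we report no experiments. The results are compatible with the measurements in [1], but do not support reading 80% as a universal constant. Orthonormal selected tokens permit 100%, while Section 3.1 permits only a third. We also retain the truncated context vector of [1], and separation in this sense need not imply low prediction loss [3].

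## 5 Conclusions

For arbitrary embeddings, three softmax heads are sufficient and sometimes necessary to distinguish every selected token. For generic embeddings, two suffice. The worst-case logit ranges at temperature 1, each sharp up to an additive constant, are:

| Goal | Logit range |
|---|---|
| One token, dimension unrestricted | $\frac13\log N$ |
| A small constant fraction, one head | $\frac12\log\min\{N,d\}$ |
| Every token, any number of heads | $\log N$ |

**Practical takeaway.** A value of $N_s/N$ near 0.8 does not by itself show that a head is saturated. The attainable value depends on the embeddings and on the logit range.

**Future directions.** The contrast needed for complete coverage by exactly three heads lies between $N-1$ and $39N^{3/2}$, and we have not determined its order. It is also open whether heads of the special form (2) attain the bounds of Theorem 2.

## Appendix A: Proofs

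Sums over tokens range over $I$ unless stated otherwise. We write $z_\pm=\max\{\pm z,0\}$.

### Proof of Lemma 1

Part (a) follows from $\sigma_j\le2\alpha_j\|x_j\|\|s\|$.

For (b), put $h_j=\langle s,x_j\rangle$. If some $j\notin I$ has $\sigma_j\ge0$, the first alternative holds. Otherwise every $j\notin I$ satisfies $\alpha_j>\max\{0,2h_j\}\ge h_j$, so $t\mapsto2th_j-t^2$ decreases on $[\alpha_j,\infty)$. For a distinguishable token $i$,
$$2\alpha_ih_i-\alpha_i^2>2\alpha_jh_j-\alpha_j^2\ge2\alpha_ih_j-\alpha_i^2 .$$
Hence $h_i>h_j$. ∎

### Proof of Theorem 1, parts 1 and 3

**Step 1: the feasible set.** The set $\{\sum w_ix_i:w_i\ge1\}$ is a translate of a finitely generated cone, so it is closed. Its point $m$ nearest to the origin satisfies $\langle m,x_i\rangle\ge0$, because $m+tx_i$ lies in the set for all $t\ge0$. After rescaling, we have
$$w_i>0,\qquad\sum w_i=1,\qquad m=\sum w_ix_i,\qquad\langle m,x_i\rangle\ge0\quad(i\in I). \tag{3}$$

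For a non-negative $H\times N$ matrix $y$, put $s_k(y)=\sum_iy_{ki}x_i$ and $S(y)=(s_1,\dots,s_H)$, with $\|S\|^2=\sum_k\|s_k\|^2$. Define the compact polytopes
$$\mathcal Y=\Bigl\{y\ge0:\ \sum_{k,i}y_{ki}=1,\ \sum_ks_k(y)=m\Bigr\},\qquad\mathcal S=S(\mathcal Y).$$
The *fibre* of $S\in\mathcal S$ is the set of $y\in\mathcal Y$ with $S(y)=S$.

Fix a token $i$. Put $w_i$ in row 2 and the rest of $w$ in row 1. This gives a point $S^{(i)}\in\mathcal S$ whose second component is $w_ix_i$.

**Step 2: exchange.** Moving an entry $y_{ki}>0$ to row $l\ne k$ of the same column preserves $\mathcal Y$. It changes $\|S\|^2$ by
$$2y_{ki}\bigl(\langle s_l-s_k,x_i\rangle+y_{ki}\|x_i\|^2\bigr).$$
If none of these $H-1$ moves increases the norm, summing over $l$ gives
$$H\langle s_k,x_i\rangle\ge\langle m,x_i\rangle+(H-1)y_{ki}\|x_i\|^2. \tag{4}$$

**Step 3: realisation by queries.** Call token $i$ *safe at $S$* if there is a row $k$ such that
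$$2\langle s_k,x_i\rangle>y_{ki}\|x_i\|^2\quad\text{for every }y\text{ in the fibre of }S. \tag{5}$$
For fixed $i$ and $k$, the set of $S$ at which (5) fails is the image of a compact subset of $\mathcal Y$. Safety is therefore an open condition in $\mathcal S$.

We claim that it suffices to find an $S$ at which all tokens are safe. Take $y$ in its fibre and mix in a small amount of the matrix $(w_i/H)_{k,i}\in\mathcal Y$. By openness, we may assume that all entries of $y$ are positive.

Let $M_k=\sum_iy_{ki}$. The vectors $x_i-s_k/M_k$ have a strictly positive combination equal to zero. Hence
$$q\mapsto\log\sum_i\exp\langle q,x_i-s_k/M_k\rangle$$
is coercive on their span and has a minimiser $q_k$. The gradient vanishes there, so the weights
$$\hat y_{ki}=M_k\frac{e^{\langle q_k,x_i\rangle}}{\sum_{j\in I}e^{\langle q_k,x_j\rangle}}$$
have sum $M_k$ and context vector $s_k$.

Thus $\hat y$ lies in the same fibre. By (5), every token has a positive score in some row of $\hat y$. For large $b$, the heads (2) with queries $q_k$ select $I$, and they cover $I$ by Lemma 1(a).

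**Step 4: three heads.** Let $H=3$. We use the following observation.

*Let $V\subseteq\mathbb R^d$ be a subspace, and suppose $S'$ maximises the norm on $\mathcal S\cap(S'+V^3)$. Put $V'=V\cap\{s_1',s_2',s_3'\}^\perp$. Then every token with $x_i\in V\setminus V'$ is safe at $S'$, and $\mathcal S\cap(S'+(V')^3)=\{S'\}$.*

For such a token, the three numbers $\langle s_k',x_i\rangle$ have a non-negative sum and are not all zero. Choose $k$ for which this number is positive, and take any $y$ in the fibre. If $y_{ki}=0$, the inequality in (5) is immediate. If $y_{ki}>0$, the moves of Step 2 stay in $S'+V^3$, so (4) gives
$$2\langle s_k',x_i\rangle\ge\tfrac43y_{ki}\|x_i\|^2>y_{ki}\|x_i\|^2 .$$
The second assertion holds because adding a non-zero element of $(V')^3$ to $S'$ strictly increases its norm. This proves the observation.

Call a pair $(V,S)$ *admissible* if all tokens with $x_i\notin V$ are safe at $S$, and $\mathcal S\cap(S+V^3)=\{S\}$. Applying the observation with $V=\mathbb R^d$ shows that an admissible pair exists. Choose one with $\dim V$ minimal, and suppose that $V$ contains a selected embedding $x_i$.

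Put $S_\eta=(1-\eta)S+\eta S^{(i)}$. Its projection onto $V^3$ is affine in $\eta$ and non-zero at $\eta=1$. It is therefore non-zero for all sufficiently small $\eta>0$.

Let $S'_\eta$ maximise the norm on $\mathcal S\cap(S_\eta+V^3)$. Its projection onto $V^3$ is at least as long as that of $S_\eta$. The associated subspace $V'$ is consequently a proper subspace of $V$.

As $\eta\to0$, every limit point of $S'_\eta$ lies in $\mathcal S\cap(S+V^3)=\{S\}$. By openness, the tokens outside $V$ are safe at $S'_\eta$ for small $\eta$. The observation now shows that $(V',S'_\eta)$ is admissible, contradicting minimality.

So $V$ contains no selected embedding, and all tokens are safe at $S$. This proves part 1.

**Step 5: two heads.** Let $H=2$, with unit selected embeddings.

Suppose first that their convex hull does not contain $0$. Its nearest point to $0$ has a positive inner product with every $x_i$. Perturbing its coefficients gives (3) with all $\langle m,x_i\rangle>0$. At a maximiser of $\|S\|$, every token has $\langle s_k,x_i\rangle>0$ in some row, and (4) gives (5) for that row.

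For the other case, we first discard a null set of configurations. We may assume that any $d$ or fewer selected embeddings are linearly independent. Each set $Q$ of $d+1$ tokens then has a linear dependence $\sum_{j\in Q}c_jx_j=0$. It is unique up to scale and is given by non-zero signed minors.

For each non-empty $B\subsetneq Q$, put $u=\sum_{j\in B}c_jx_j$, which is non-zero. We may also assume
$$\langle u,x_i\rangle\ne0\quad(i\in I\setminus Q),\qquad2\langle u,x_i\rangle\ne c_i\quad(i\in B). \tag{6}$$
The first condition fails on a null set by Fubini's theorem.

For the second, $2\langle u,x_i\rangle-c_i$ is analytic on the connected manifold $(\mathbb S^{d-1})^{d+1}$. Let $d$ of the vectors, including all those in $B$, be orthonormal, and let the last be minus their normalised sum. At this configuration the function equals $c_i\ne0$. Its zero set is therefore null.

Now suppose that the convex hull contains $0$. The support of a non-negative dependence spans $\mathbb R^d$, and (3) makes $m$ orthogonal to that support. Thus $m=0$.

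Let $S=(s,-s)$ maximise the norm on $\mathcal S$. Comparison with $S^{(i)}$ gives $s\ne0$. By strict convexity, $S$ is an extreme point of $\mathcal S$, so its fibre is a face of $\mathcal Y$.

Since $\mathcal Y$ has $d+1$ equality constraints, a vertex of this face has at most $d+1$ positive entries. Its column sums form a linear dependence. It therefore has exactly one positive entry in each of $d+1$ columns. Both rows are used, because $s\ne0$.

By (4) and (6), every positive entry of such a vertex satisfies $2\langle s_k,x_i\rangle>y_{ki}$. Together with the first condition in (6), this gives $\langle s,x_i\rangle\ne0$ for every $i\in I$.

For each $i$, choose the row with $\langle s_k,x_i\rangle>0$. The inequality in (5) holds at every vertex of the fibre, and hence on the whole fibre. Step 3 completes the proof. ∎

### Proof of Corollary 1

We use the Vapnik–Chervonenkis uniform law of large numbers [14, §8.3]. For a class of sets of VC dimension $v$ and $N$ independent samples, the expected largest deviation between empirical and true probabilities is at most $C\sqrt{v/N}$.

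Open half-spaces through the origin have VC dimension $d$. With probability tending to 1, every such half-space therefore contains $(\frac12+o(1))N$ selected tokens and at least one non-selected token.

On this event, $\max_{j\notin I}\langle s,x_j\rangle\ge0$ for every $s$. By Lemma 1(b), every distinguishable token has $\langle s,x_i\rangle>0$. Thus $N_s\le(\frac12+o(1))N$ for all heads. The remaining claims follow from Theorem 1(3). ∎

### A rounding lemma

Theorems 2 and 4 start from balanced weights and raise a random set of tokens, keeping the expected context vector fixed.

**Lemma 2.** There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $w_i>0$, $m=\sum w_ix_i$, $h_i=\langle m,x_i\rangle$ and $R\ge\max\{1,\|m\|\}$. Suppose that $J\subseteq I$ and numbers $a_i\ge w_i$, for $i\in J$, satisfy
$$a_i(h_i+3a_i)\ge R,\qquad\sum_{i\in J}w_ia_i\le32R^2. \tag{7}$$
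Suppose also that either $a_i\le4\sqrt R$ throughout $J$, or $a_i=w_i$ throughout $J$.

Then there are random weights, with $\alpha_i\in[w_i/2,9a_i]$ on $J$ and $\alpha_i=w_i$ on $I\setminus J$, such that
$$\Pr\bigl(\sigma_i>2c_0\|s\|\bigr)\ge c_0\,w_i/a_i\qquad(i\in J).$$

*Proof.* For $j\in J$, take independent Bernoulli variables $\xi_j$ with means $p_j=w_j/(16a_j)$. Set $\alpha_j=w_j/2+8a_j\xi_j$, so that $\mathbb E\alpha_j=w_j$.

Fix $i\in J$ and condition on $\xi_i=1$. Then
$$s=m+(8a_i-w_i/2)x_i+Z,\qquad Z=\sum_{j\in J\setminus\{i\}}8a_j(\xi_j-p_j)x_j .$$
With $Y=\langle Z,x_i\rangle$,
$$\langle s,x_i\rangle-\alpha_i/2=h_i+4a_i-\tfrac34w_i+Y\ge R/a_i+Y .$$
Hence $\sigma_i\ge8R$ on the event $E=\{Y\ge-R/(2a_i)\}$.

We show that $\Pr(E)\ge c_1$ for an absolute constant $c_1>0$. Write $Y=\sum_j Y_j$ for the sum of independent centred terms above, and put $\tau^2=\mathbb EY^2$. We may assume $\tau>0$. The Cauchy–Schwarz and Hölder inequalities give
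$$\mathbb E|Y|=2\mathbb EY_+\le2\tau\sqrt{\Pr(Y>0)},\qquad\tau^6\le(\mathbb E|Y|)^2\,\mathbb EY^4 .$$
Since $\mathbb EY^4\le3\tau^4+\sum_j\mathbb EY_j^4$, it follows that
$$\Pr(Y>0)\ge\frac{\tau^4}{4\bigl(3\tau^4+\sum_j\mathbb EY_j^4\bigr)}. \tag{8}$$

- Suppose $a_j=w_j$ throughout $J$. Then $p_j=1/16$ and $\mathbb EY_j^4\le16(\mathbb EY_j^2)^2$, so (8) is at least $1/76$.
- Suppose $a_j\le4\sqrt R$ throughout $J$. Then $E$ contains $\{Y\ge-\sqrt R/8\}$, and $|Y_j|\le32\sqrt R$. If $\tau\le\sqrt R/16$, Chebyshev's inequality gives $\Pr(E)\ge3/4$. Otherwise $\sum_j\mathbb EY_j^4\le1024R\tau^2\le512^2\tau^4$, and (8) applies.

Finally, $\mathbb E\|Z\|^2\le4\sum_Jw_ja_j\le128R^2$. For an absolute constant $K$, Markov's inequality gives $\Pr(\|Z\|>KR)\le c_1/2$. In both cases above, $a_i\le6R$.

With conditional probability at least $c_1/2$, we therefore have both $\sigma_i\ge8R$ and $\|s\|\le(49+K)R$. Multiply by $p_i$ and take $c_0$ small enough. ∎

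The next two proofs use the following continuous function from $\mathbb R$ to $[1,W]$, where $W\ge1$:
$$\phi_W(z)=\begin{cases}W,&z\le1/W,\\ \max\{1,1/z\},&z>1/W.\end{cases}$$

### Proof of the lower bound in Theorem 2(2)

Fix $t\in[N^{1/3},N^{1/2}]$ and put $W=t^3/N\in[1,t]$. Brouwer's fixed point theorem on $[1,W]^N$ gives weights with
$$w_i=\phi_W\Bigl(\frac{h_i}{Wt}\Bigr),\qquad h_i=\langle m,x_i\rangle,\qquad m=\sum w_ix_i .$$
Set
$$R=\max\{\|m\|,t^2\},\qquad P=\{i:h_i\ge R/(4t)\},\qquad A=\sum_{i\in P}w_ih_i .$$
The definition of $\phi_W$, together with $Wt\le t^2\le R$ and $h_i\le R$, gives
$$\frac{t^4}{4N}\le w_ih_i\le R\quad(i\in P),\qquad\sum_{i\notin P}w_i(h_i)_+\le\frac{t^2R}4. \tag{9}$$

We claim that there are $J\subseteq I$ and $a_i\in[w_i,4t]$ with
$$a_i(h_i+3a_i)\ge R\quad(i\in J),\qquad\sum_{i\in J}w_i/a_i\ge t^2/8 .$$

*Case 1: $A\ge t^2R/8$.* Take $J=P$ and $a_i=R/h_i$. The claim follows from (9) and $\sum_Jw_i/a_i=A/R$.

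*Case 2: $A<t^2R/8$.* Since $\|m\|^2=\sum w_ih_i$, (9) gives
$$\|m\|^2+\sum w_i(h_i)_-<\tfrac38t^2R\le\tfrac38R^2 .$$
Thus $\|m\|<R$, so $R=t^2$. The lower bound in (9) now gives $|P|<N/2$.

Each token with $h_i\le-2t$ contributes at least $2t^4/N$ to $\sum w_i(h_i)_-$, so there are fewer than $3N/16$ of them. Let $J$ consist of the remaining tokens outside $P$. There are more than $5N/16$ of these, and each has $-2t<h_i<t/4$ and $w_i=W$. Taking $a_i=t$ proves the claim.

Each term $w_i/a_i$ is at most 1. We may therefore shrink $J$ until $t^2/8\le\sum_Jw_i/a_i\le2t^2$. Then
$$\sum_Jw_ia_i\le32t^4\le32R^2,\qquad a_i\le4\sqrt R,$$
so Lemma 2 applies.

The resulting selected weights lie in $[1/2,36t]$. Give every non-selected token weight $c_0$. By Lemma 1(a), $\mathbb EN_s\ge c_0t^2/8$, and the contrast is at most $36t/c_0$. Take $C=36/c_0$ and $t=\min\{\kappa/C,\sqrt N\}$. ∎

### Proof of Theorem 3, parts 1 and 2

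Put $\rho=\varepsilon/(2\sqrt d)$ and $W=32\sqrt d/\varepsilon^2$.

A uniform unit vector $v$ satisfies $\Pr(|\langle v,x_i\rangle|<\rho)\le\rho\sqrt d$. For $d\ge3$, this follows because a coordinate has density at most $\sqrt{d/(2\pi)}$. For $d=2$, the probability is $\frac2\pi\arcsin\rho\le\rho$. We can therefore fix $v$ with $|\langle v,x_i\rangle|\ge\rho$ for all but at most $\varepsilon N/2$ selected tokens.

Brouwer's theorem gives weights on $I$ with
$$\alpha_i=\phi_W(z_i),\qquad z_i=\langle u,x_i\rangle,\qquad u=s/N-v .$$
We have $\alpha_iz_i\le\max\{1,\|u\|\}$, and $\alpha_i=W$ whenever $z_i<0$. Hence
$$\|u\|^2-\|u\|\le\langle u,u+v\rangle=\frac1N\sum\alpha_iz_i\le\max\{1,\|u\|\}-\frac WN\sum(z_i)_- .$$
It follows that $\|u\|\le2$, $\|s\|\le3N$ and $\sum(z_i)_-\le2N/W$. At most $4N/(W\rho)=\varepsilon N/4$ tokens have $z_i<-\rho/2$.

Consider a token with $\langle v,x_i\rangle\ge\rho$ and $z_i\ge-\rho/2$. By the assumption on $N$,
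$$\langle s,x_i\rangle=N\bigl(\langle v,x_i\rangle+z_i\bigr)\ge N\rho/2\ge W\ge\alpha_i .$$
Thus $\sigma_i\ge\alpha_i\langle s,x_i\rangle$. If $\alpha_i=W$, this is at least $NW\rho/2\ge N$. Otherwise it is at least $N\alpha_iz_i\ge N$.

In both cases $\sigma_i/(2\|s\|)\ge1/6$. Giving the non-selected tokens weight $1/7$ makes this token distinguishable, with contrast at most $7W$.

Build a second head in the same way from $-v$. Together the two heads miss at most $\varepsilon N/2+2\cdot\varepsilon N/4=\varepsilon N$ tokens.

For the stated form, take $q=-u$. Let $F(l)=\phi_W(-l)$ for $l\ge-2$, let $F(l)=1/7$ for $l\le-3$, and interpolate linearly. This proves part 1.

For part 2, if $N\ge1024d$, apply part 1 with $\varepsilon=1/2$ and keep the better head. Otherwise $N\le1024D$, and Theorem 2 applies with $\kappa=C\sqrt N$. ∎

### Proof of Theorem 4, parts 1 and 3

The function
$$w\mapsto\frac12\Bigl\|\sum w_ix_i\Bigr\|^2+\frac1{12}\sum w_i^2-N\sum\log w_i$$
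attains its minimum on $(0,\infty)^N$. At the minimiser, with $m=\sum w_ix_i$ and $h_i=\langle m,x_i\rangle$,
$$w_i(h_i+w_i/6)=N\qquad(i\in I). \tag{10}$$
Summing gives $\|m\|^2+\frac16\sum w_i^2=N^2$. In particular $h_i+w_i/6\le2N$, and so
$$\|m\|\le N,\qquad\sum w_i^2\le6N^2,\qquad\tfrac12\le w_i\le\sqrt6\,N .$$

*Part 1.* Apply Lemma 2 with $J=I$, $a_i=w_i$ and $R=N$. Give the non-selected tokens weight $c_0$. The resulting head has contrast at most $CN$ and distinguishes each token with probability at least $c_0$.

With $H$ independent heads, the expected number of uncovered tokens is at most $N(1-c_0)^H$. This is less than 1 once $H>c_0^{-1}\log N$.

*Part 3.* Choose a partition $I=I_1\cup I_2\cup I_3$, with empty parts allowed, that maximises $\sum_k\|u_k\|^2$, where $u_k=\sum_{i\in I_k}w_ix_i$. The calculation leading to (4) gives
$$3\langle u_k,x_i\rangle\ge h_i+2w_i\qquad(i\in I_k).$$

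Let head $k$ give token $i\in I$ the weight $w_i\bigl(\frac16+\mathbf 1[i\in I_k]\bigr)$. Its context vector is $s_k=m/6+u_k$. For $i\in I_k$, equation (10) gives
$$\sigma_i=\tfrac76w_i\bigl(2\langle s_k,x_i\rangle-\tfrac76w_i\bigr)\ge\tfrac76w_i(h_i+w_i/6)=\tfrac76N .$$
Also $\|s_k\|\le\frac76\sum w_i\le\frac76\sqrt6\,N^{3/2}$. Hence $\sigma_i/(2\|s_k\|)\ge1/(2\sqrt{6N})$.

The selected weights lie in $[1/12,3N]$. Give the non-selected tokens weight $1/(13\sqrt N)$. By Lemma 1(a), head $k$ distinguishes every token of $I_k$, and its contrast is at most $39N^{3/2}$. ∎
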